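\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{condi}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\al}{\mathrm{al}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

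\title{Aliasing Dimension: Inference for Conditional Distributions\\ without Learning Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional independence cannot be tested, and the Bayes error cannot be estimated uniformly, when the distribution of the response may depend on the covariates in an arbitrary way. Many sufficient restrictions are known, but it has remained open exactly which model classes make such inference possible. We answer this question for every model class and every bounded target that is an average over the covariates, with no assumption on the covariate distribution. The response may take finitely many values, or have bounded densities from a totally bounded family. The answer is a combinatorial quantity that we call the aliasing dimension. It gives the exact limit of the minimax estimation error and the exact threshold below which no test has uniform power beyond its size. With finitely many response values, it determines the sample complexity up to a polynomial. Our upper bound is linear in the dimension, our lower bound grows as its square root, and both orders are attained. As applications, we obtain an explicit necessary and sufficient condition for testing the conditional independence of binary variables, and show that over any convex class the limiting error in estimating the Bayes risk is exactly half the limiting excess risk of learning.
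\end{abstract}

\textit{Running title}: Aliasing dimension

\section{Introduction}\label{sec:intro}

Many questions in machine learning concern a single number attached to a conditional distribution. The Bayes error tells us how well a label can be predicted. The average conditional dependence between a feature and a label tells us whether the feature is needed. The average treatment effect tells us whether an intervention helps. Each of these is an average over the covariates of a local quantity, and one hopes to infer it even when the conditional distribution is too complicated to learn.

Without restrictions, this hope fails. Impossibility theorems were proved for treatment effects by \citet{robins1997}, for the Bayes error by \citet{antos1999}, and for conditional independence by \citet{shah2020}. Recently, \citet{sutherland2026} showed that even pointwise asymptotic validity is incompatible with consistency against every conditional dependence. Positive results therefore restrict the model. They assume smoothness \citep{robins2008,neykov2021}, discrete covariates \citep{zeng2024}, linear structure \citep{kong2018}, or regression functions that can be learned accurately enough \citep{chernozhukov2018,shah2020,scheidegger2022}. For particular targets, the best guarantees obtainable from black-box learners are now understood \citep{balakrishnan2023,gu2026,husimchi2026}. For treatment effects, \citet{cai2025} characterized identifiability over general classes and gave sufficient conditions for finite-sample estimation.

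This literature leaves a basic question open. \emph{Which model classes allow a given target to be estimated, or a given hypothesis to be tested, uniformly over the class and over the covariate distribution?} For learning a regression function, the answer is the fat-shattering dimension \citep{alon1997}. We know of no published counterpart for conditional independence testing or for the Bayes error, let alone for general targets. The classical criteria of \citet{kraft1955} and \citet{lecam1960} are stated through the distributions of entire samples, and do not identify the structure in a class that obstructs inference. \citet{boeken2026} gave topological criteria for tests based on finite-precision measurements, from which they derived sufficient regularity conditions for conditional independence. In property testing, \citet{blais2019} characterized constant-sample testability under the uniform distribution, and \citet{blais2021} proved distribution-free lower bounds through variants of the VC dimension. Closest in spirit is the work of \citet{hupeale2023}, who showed that the sets shattered by two classes at once govern comparative learning and realizable multiaccuracy.

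\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
 & Class of functions $z\mapsto\PP(\text{label}=1\mid Z=z)$ & Learnable & Limiting error\\
\midrule
I & all functions with values in $\{0.1,0.7\}$ & no & $0$\\
II & class I and the constant $0.8$ & no & $0$\\
III & class I and the constant $0.4$ & no & $0.1$\\
\bottomrule
\end{tabular}
\caption{The limit of the minimax absolute error for estimating the Bayes error on a countably infinite covariate space. The values follow from Theorem~\ref{thm:char}.}\label{tab:1}
\end{table}

Table~\ref{tab:1} shows why the familiar dimensions cannot be the answer. Class I cannot be learned, yet its Bayes error is an affine function of the marginal label probability and is easy to estimate. Adding the constant $0.8$ does no harm, whereas adding the constant $0.4$ makes estimation impossible. The reason is that a random assignment of $0.1$ and $0.7$ to a large set of points looks like the constant $0.4$ until some point is sampled twice, while the two Bayes errors are about $0.2$ and $0.4$. Arguments of this kind underlie many distribution-free impossibility results; see also \citet{barber2020}.

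Our main result is that this obstruction is the only one. We call a sequence of covariate points \emph{aliased} if the class shatters two systems of lists on it, such that at each point the two lists have nearly the same average response distribution but different average targets. Inference is possible if and only if aliased sequences cannot be arbitrarily long and arbitrarily accurate. No convexity, smoothness, product structure or orthogonal score is assumed. The correspondence is also exact: the minimax error converges to one half of the largest gap that can be aliased.

The difficult direction is to build a procedure from the absence of aliasing. We show that a posterior distribution splits into pieces that resemble product measures and all make nearly the same predictions. We then show that two such pieces with different targets force a long aliased sequence. The first step combines the pinning argument of \citet{montanari2008} and \citet{raghavendra2012} with the chain rule for mutual information. The second applies a shattering inequality in the tradition of \citet{karpovsky1978} and \citet{pajor1985} to randomly drawn lists, and uses the inequality of \citet{harris1960} to find one set shattered by both pieces. Our results are information-theoretic. The procedure is not computationally efficient, and we do not claim optimal dependence on the accuracy.

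Section~\ref{sec:model} sets up the model and defines the dimension, and Section~\ref{sec:alg} describes the procedure. Section~\ref{sec:theory} gives the nonasymptotic theory, which Section~\ref{sec:app} applies to conditional independence and to convex classes. The proofs are collected in the Supplementary Material.

\section{Model setting and the aliasing dimension}\label{sec:model}

Let $Z\in\cZ$ be a covariate and $O$ a response whose conditional distribution lies in a family $\cQ$. A \emph{state} is a pair $(p,t)\in\cS:=\cQ\times[0,1]$, consisting of a response distribution and a local target. The distance between two states is $\max\{\TV(p,p'),|t-t'|\}$, where $\TV$ is the total variation distance. A model class $\cH$ is a nonempty set of measurable maps $h=(p_h,t_h):\cZ\to\cS$. We observe $n$ independent copies of $(Z,O)$, where $Z\sim\mu$ and $O\mid Z\sim p_h(Z)$. Both $h\in\cH$ and $\mu$ are unknown, and $\mu$ is arbitrary. The target is
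\[
\psi=\psi(\mu,h):=\int t_h\,d\mu .
\]
For the Bayes error, take $t_h(z)=1-\max_o p_h(z)(o)$. For conditional independence, take $O=(X,Y)$ and let $t_h(z)$ be the total variation distance from $p_h(z)$ to the product of its marginals. Then $\psi=0$ if and only if $X$ and $Y$ are independent given $Z$. In general $t_h$ need not be determined by $p_h$, so partially identified targets are covered too.

\begin{condi}\label{cond:Q}
The members of $\cQ$ have densities bounded by $K$ with respect to a probability measure $\nu$, and $\cQ$ is totally bounded in total variation.
\end{condi}

Condition~\ref{cond:Q} is assumed throughout. It places no restriction on how $h(z)$ varies with $z$. It holds automatically if $O$ takes $K$ values, and it holds for bounded equicontinuous densities on a cube. Some such condition is needed, since otherwise inference can fail for reasons unrelated to the covariates. Let $N(\eta)$ be the least number of Borel cells of diameter at most $\eta$ that partition $\cS$, and put $\Lambda(\eta)=\log(2N(\eta))$. If $O$ takes $K$ values, then $\Lambda(\eta)$ is at most of order $K\log(2K/\eta)$.

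We make the usual measurability convention: for each Borel set $U\subset\cS^n$, the set of $(z_1,\dots,z_n)$ such that $(h(z_1),\dots,h(z_n))\in U$ for some $h\in\cH$ is measurable. This is automatic if $\cZ$ or $\cH$ is countable.

The minimax estimation error and the minimax testing error at separation $\gamma>0$ are
\[
R_n:=\inf_{\widehat\psi}\sup_{\mu,h}\E|\widehat\psi-\psi|,\qquad
\beta_n(\gamma):=\inf_{\phi}\Big\{\sup_{\psi=0}\E\phi+\sup_{\psi\ge\gamma}\E(1-\phi)\Big\}.
\]
Estimators $\widehat\psi$ and tests $\phi$ may be randomized, and the supremum of an empty set is zero.

A \emph{list} $L$ is a nonempty finite multiset of states. We write $\bar p(L)$ and $\bar t(L)$ for the averages of its two components. Sequences of covariate points may contain repetitions.

\begin{defn}\label{def:shatter}
The class $\cH$ $\eta$-shatters the lists $L_1,\dots,L_d$ at $z_1,\dots,z_d$ if, for every selection $v_1\in L_1,\dots,v_d\in L_d$, some $h\in\cH$ has $h(z_i)$ within distance $\eta$ of $v_i$ for all $i$. We call $h$ a witness of the selection.
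\end{defn}

\begin{defn}\label{def:alias}
The sequence $z_1,\dots,z_d$ is $(\Delta,\eta)$-aliased if $\cH$ $\eta$-shatters two systems of lists $(L_i^0)_{i\le d}$ and $(L_i^1)_{i\le d}$ at it, and for every $i$,
\begin{equation}\label{eq:alias}
\TV\big(\bar p(L_i^0),\bar p(L_i^1)\big)\le\eta,\qquad \bar t(L_i^1)-\bar t(L_i^0)\ge\Delta .
\end{equation}
It is null-aliased if, in addition, all states in the lists $L^0_i$ have $t=0$ and their witnesses can be chosen with $t_h(z_1)=\dots=t_h(z_d)=0$. The aliasing dimension $\al(\Delta,\eta)$ and its null version $\al_0(\Delta,\eta)$ are the suprema of the lengths of such sequences.
\end{defn}

Like the VC dimension, these quantities involve only restrictions of $\cH$ to finite sets. They are nonincreasing in $\Delta$ and nondecreasing in $\eta$. We define the \emph{aliasing widths}
\[
\Delta^*:=\sup\{\Delta>0:\al(\Delta,\eta)=\infty\ \ \forall\eta>0\},\qquad
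\Delta_0^*:=\sup\{\Delta>0:\al_0(\Delta,\eta)=\infty\ \ \forall\eta>0\}.
\]

\section{Inference by splitting the posterior}\label{sec:alg}

Fix $\Delta>0$, $0<\eta\le\eps\le1/8$ and an integer $d\ge0$, which will be a bound on the dimension. With $N=N(\eta)$ and $\Lambda=\Lambda(\eta)$, set
\begin{equation}\label{eq:par}
s=\Big\lceil\frac{32K}{\eta^2}\Big\rceil,\quad
k=\Big\lceil\frac{32s(d+1)}{\eps}\Big\rceil,\quad
M=\Big\lceil\frac{64sk\Lambda}{\eps^2}\Big\rceil,\quad
n_0=\Big\lceil\frac{256M\Lambda}{\eta^2\eps^2}\Big\rceil .
\end{equation}
We need $n\ge32n_0/\eps^2$. For a large enough absolute constant $C$, this follows from
\begin{equation}\label{eq:n}
n\ge C\,(d+1)\,K^2\Lambda^2\eta^{-6}\eps^{-7}.
\end{equation}

The procedure conditions on the observed covariates $z_1,\dots,z_n$. Write $(p_i,t_i)=h(z_i)$ and $\psi_n=n^{-1}\sum_i t_i$. Fix a partition of $\cS$ into $N$ cells of diameter at most $\eta$, and let $Q_i$ be the cell containing $h(z_i)$. For a finitely supported law $\Gamma$ on $\cH$ and $I=(I_1,\dots,I_k)\in[n]^k$, let $\TC(\Gamma,I)$ be the Kullback--Leibler divergence of the law of $(Q_{I_1},\dots,Q_{I_k})$ under $\Gamma$ from the product of its marginals. Let $\TC(\Gamma)$ be its average over $I\in[n]^k$.

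Given response distributions $b=(b_1,\dots,b_n)$, we call $\Gamma$ \emph{$b$-regular} if
\begin{equation}\label{eq:reg}
\#\Big\{i:\TV(\E_\Gamma p_i,b_i)>\frac\eta4\Big\}\le\frac{\eps n}{8}
\qquad\text{and}\qquad
\TC(\Gamma)\le\frac{\eps k}{64s}.
\end{equation}
A regular law thus predicts like $b$, and resembles a product measure on a random block of $k$ points.

\bigskip
\begin{algorithm}[H]
\KwIn{The sample, the parameters in \eqref{eq:par}, and a finitely supported prior $\Pi$ for $h$.}
\KwOut{An estimate $\widehat\psi$ and a test $\phi$.}
Draw a uniform permutation $\pi$ of $[n]$ and $\tau$ uniform on $\{0,\dots,n_0-1\}$. Let $\cD=(\pi_j,O_{\pi_j})_{j\le\tau}$ and $b_i=\E(p_i\mid\cD)$.

Let $J_1,J_2,\dots$ be uniform on $[n]$ and $m$ uniform on $\{0,\dots,M-1\}$, all independent of everything else. Define the unobserved variable $W=\big(\lceil\psi_n/\eta\rceil,(J_j,Q_{J_j})_{j\le m}\big)$.

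For each $w$ with $\PP(W=w\mid\cD)>0$, let $\Gamma_w$ be the law of $h$ given $\cD$ and $W=w$. Put $\Psi=\{\E_{\Gamma_w}\psi_n:\Gamma_w\text{ is $b$-regular}\}$.

Return $\widehat\psi=(\min\Psi+\max\Psi)/2$ and $\phi=\mathbf 1\{\max\Psi\ge\Delta+\eps\}$. If $\Psi$ is empty, return $\widehat\psi=\phi=0$.
\caption{Posterior splitting}\label{alg:1}
\end{algorithm}
\bigskip

The algorithm relies on the separation of scales $k\ll M\ll n_0\ll n$. Since $M\gg k$, conditioning on $W$ removes most of the dependence within a block. Since $n_0\gg M$, the variable $W$ carries too little information to change the predictions appreciably. The data need not identify $W$, which is why the algorithm considers all of its possible values. The prior is only a device, and the minimax theorem removes it in Section~\ref{pf:est}.

\section{Nonasymptotic theory}\label{sec:theory}

\subsection{Estimation error}

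In the lower bounds below, we read $1/\infty=0$ and $1/0=\infty$.

\begin{theorem}\label{thm:est}
Let $\Delta>0$ and $0<\eta\le\eps\le1/8$. If $\al(\Delta,\eta)\le d$ and \eqref{eq:n} holds, then
\[
R_n\le\frac\Delta2+4\eps .
\]
Conversely, for all $n\ge1$ and $\Delta,\eta>0$,
\[
R_n\ge\frac\Delta2-3n\eta-\frac{n^2}{\al(\Delta,\eta)} .
\]
\end{theorem}

The two bounds have the same leading term. The sample size in \eqref{eq:n} depends on the class only through $d$, and it does so linearly, with no logarithmic factor.

\subsection{Size and power}

Testing needs its own dimension, because a null hypothesis can be testable even when the distance from it cannot be estimated.

\begin{theorem}\label{thm:test}
Let $\Delta>0$ and $0<\eta\le\eps\le1/8$. If $\al_0(\Delta,\eta)\le d$ and \eqref{eq:n} holds, then some test has size at most $2\eps$ under $\psi=0$ and power at least $1-2\eps$ whenever $\psi\ge\Delta+3\eps$. Conversely, if $\Delta>2\eps$, then for all $n\ge1$,
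\[
\beta_n(\Delta-2\eps)\ge1-3n\eta-\frac{n^2+\eps^{-2}}{\al_0(\Delta,\eta)} .
\]
\end{theorem}

\subsection{The characterization and its sharpness}

Together, Theorems~\ref{thm:est} and~\ref{thm:test} answer the question raised in the Introduction. Let $n(r)$ be the least $n$ with $R_n\le r$. We also merge the length and the accuracy of aliasing into the single number
\[
D(\Delta):=\sup\{j\in\mathbb N:\al(\Delta,j^{-1/2})\ge j\}.
\]

\begin{theorem}\label{thm:char}
For every class $\cH$, the following statements hold.
\begin{enumerate}
\item[\textnormal{1)}] $R_n\ge\Delta^*/2$ for all $n$, and $R_n\to\Delta^*/2$. Hence $\psi$ can be estimated uniformly consistently if and only if, for every $\Delta>0$, $\al(\Delta,\eta)$ is finite for some $\eta>0$.
\item[\textnormal{2)}] If $\gamma>\Delta_0^*$, then $\beta_n(\gamma)\to0$. If $0<\gamma<\Delta_0^*$, then $\beta_n(\gamma)=1$ for all $n$.
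\item[\textnormal{3)}] For $\Delta>0$ and $0<\eps\le1/8$, we have $n(\Delta/2-\eps)\ge\eps\sqrt{D(\Delta)}/4$. If $O$ takes $K$ values, then $n(\Delta/2+4\eps)$ is at most a universal polynomial in $D(\Delta)$, $K$ and $1/\eps$.
\end{enumerate}
\end{theorem}

At a fixed accuracy, our bounds place the sample size between the square root of the dimension and the dimension itself. No bound in terms of the dimension can close this gap.

\begin{proposition}\label{prop:sharp}
For each $d\ge1$, there are two classes with a binary response and local target $|\PP(O=1\mid Z=z)-1/2|$, both satisfying $\al(\Delta,\eta)=\al_0(\Delta,\eta)=d$ whenever $0<4\eta\le\Delta\le1/4$. For the first, $R_n$ and $\beta_n(1/4)$ are at most $0.01$ once $n\ge C\sqrt d$, with $C$ an absolute constant. For the second, $R_n\ge1/16$ and $\beta_n(1/4)\ge1/2$ for all $n\le d$.
\end{proposition}

\section{Applications}\label{sec:app}

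\subsection{Conditional independence testing}

Theorem~\ref{thm:char} determines when conditional independence can be tested over any class satisfying Condition~\ref{cond:Q}. The criterion becomes explicit when the two regressions and the dependence are modeled separately. Let $X,Y\in\{0,1\}$. Their conditional law is determined by
\[
f(z)=\E(X\mid Z=z),\qquad g(z)=\E(Y\mid Z=z),\qquad c(z)=\Cov(X,Y\mid Z=z).
\]
We take $t=|c|$, which is half the total variation distance to the product of the marginals. The alternatives $\E|c(Z)|\ge\gamma$ include those in which positive and negative dependence cancel on average.

\begin{condi}\label{cond:ci}
The triple $(f,g,c)$ ranges over $\cF\times\cG\times\cC$. For some $\kappa>0$, the functions in $\cF$ and $\cG$ take values in $[\kappa,1-\kappa]$, and those in $\cC$ take values in $[-\kappa^2,\kappa^2]$. Moreover, $\alpha c\in\cC$ for all $c\in\cC$ and $\alpha\in[0,1]$.
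\end{condi}

The range restrictions ensure that every triple defines a distribution. Recall that a class \emph{$\gamma$-fat-shatters} $z_1,\dots,z_d$ with thresholds $r_1,\dots,r_d$ if, for each $\sigma\in\{\pm1\}^d$, some member $u$ satisfies $\sigma_i(u(z_i)-r_i)\ge\gamma$ for all $i$.

\begin{theorem}\label{thm:ci}
Under Condition~\ref{cond:ci}, the minimax testing error tends to zero at every positive separation if and only if, for every $\gamma>0$, the following sequences have bounded length:
\begin{enumerate}
\item[\textnormal{1)}] those that $\cC$ $\gamma$-fat-shatters with all thresholds equal to zero;
\item[\textnormal{2)}] those that both $\cF$ and $\cG$ $\gamma$-fat-shatter, and on which some $c\in\cC$ satisfies $|c|\ge\gamma$.
\end{enumerate}
\end{theorem}

The first requirement restricts the sign of the dependence and leaves its magnitude free. The second is the mutual fat-shattering dimension of \citet{hupeale2023}, restricted to the points where dependence can occur.

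None of the three classes has to be learnable. For an example on $\mathbb R^2$, let $\cF$ consist of the functions that are nondecreasing in both coordinates, and $\cG$ of those that are nondecreasing in the first and nonincreasing in the second. Let $\cC$ consist of the functions that are nonnegative on some half-plane and nonpositive off it. Each class has infinite fat-shattering dimension at small scales. Yet sequences of the first kind have length at most $3$. In a sequence of the second kind, the thresholds must increase by $2\gamma$ at each step of a chain in either of the two orders, so chains have at most $1/(2\gamma)$ points. The sequence therefore splits into at most $1/(2\gamma)$ antichains of the first order. Each is a chain of the second, so the length is at most $1/(4\gamma^2)$, and conditional independence is uniformly testable.

\subsection{Convex classes and the Bayes risk}

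\begin{condi}\label{cond:convex}
The response takes $K$ values, $\cQ$ is the probability simplex, the set $\{p_h:h\in\cH\}$ is convex, and $t_h(z)=\theta(p_h(z))$ for a continuous $\theta:\cQ\to[0,1]$.
\end{condi}

Call two distinct distributions $u,v\in\cQ$ a \emph{free pair} if, for all $d$ and $\eta>0$, there are $d$ points at which the functions $p_h$ realize every pattern in $\{u,v\}^d$ to within $\eta$.

\begin{proposition}\label{prop:convex}
Assume Condition~\ref{cond:convex}.
\begin{enumerate}
\item[\textnormal{1)}] $R_n\to0$ if and only if $\theta$ is affine on the segment $[u,v]$ for every free pair $u,v$.
\item[\textnormal{2)}] Let $\theta(p)=\min_a\E_{O\sim p}\,\ell(a,O)$ for a loss $\ell\in[0,1]$ with finitely many actions, so that $\psi$ is the Bayes risk. Let $\mathcal E_n$ be the minimax expected excess risk of learning a decision rule from $n$ observations. Then $\lim_n\mathcal E_n=\Delta^*=2\lim_nR_n$.
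\end{enumerate}
\end{proposition}

Double robustness exploits a target that is affine in each of two nuisance parameters when the other is fixed. Part 1) shows that, over convex classes, a property of this kind is necessary for estimation without learning. For a binary response, the Bayes error is estimable exactly when no free pair lies on opposite sides of $1/2$. The conditional entropy and the residual variance are strictly concave, so they are estimable exactly when there is no free pair. \citet{kong2018} showed that the best achievable risk can sometimes be estimated from far fewer observations than learning requires. By part 2), such savings cannot turn an impossible distribution-free problem into a possible one over a convex class. Class I of Table~\ref{tab:1} shows that convexity cannot be dropped.

\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

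\begin{center}{\bf\Large Supplementary Material to ``Aliasing Dimension: Inference for Conditional Distributions without Learning Them''}\end{center}

\noindent Section~\ref{app:A} proves the theorems, and Section~\ref{app:B} proves the propositions and four lemmas. The upper bounds rest on Lemmas~\ref{lem:regular}--\ref{lem:proj}, which can be read first.

\section{Proofs of Theorems \ref{thm:est}--\ref{thm:ci}}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:est}}\label{pf:est}

\textit{Step 1: the Bayes risk.} Fix the design and a finitely supported prior, and run Algorithm~\ref{alg:1}. Since $\al(\Delta,\eta)\le d$, Lemma~\ref{lem:two} shows that any two elements of $\Psi$ differ by less than $\Delta+\eps$. By Lemma~\ref{lem:regular}, with probability at least $1-\eps$ the law $\Gamma_W$ is $b$-regular, and then $\E_{\Gamma_W}\psi_n\in\Psi$. Because $W$ records $\lceil\psi_n/\eta\rceil$, we also have $|\psi_n-\E_{\Gamma_W}\psi_n|\le\eta$. Thus
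\begin{equation}\label{eq:bayes}
\E|\widehat\psi-\psi_n|\le\frac{\Delta+\eps}2+\eta+\eps\le\frac\Delta2+\frac{5\eps}2 .
\end{equation}

\textit{Step 2: removing the prior.} For a fixed design and a finite set $A\subset\cH$, the risk vectors of randomized rules form a bounded convex subset of $\mathbb R^A$. By the minimax theorem, a bound on the Bayes risk that holds for every prior on $A$ is achieved by a single rule for all $h\in A$, up to an arbitrarily small slack.

To pass from $A$ to $\cH$, partition $\cS$ into finitely many Borel cells of diameter at most $\zeta$. The \emph{type} of $h$ at a design consists of the cells of $h(z_1),\dots,h(z_n)$ and the indicators of $\psi_n=0$ and $\psi_n\ge\Delta+2\eps$. Group the designs by the set of types that $\cH$ produces. There are finitely many groups, and each is measurable by our convention.

In each group, choose one design, and let $A$ contain one hypothesis of each type at that design. The resulting rule is a function of the responses alone, and we use it for all designs in the group. Equal types give response laws within $n\zeta$ in total variation, and values of $\psi_n$ within $\zeta$. For small $\zeta$, we therefore obtain one measurable rule whose risk exceeds the Bayes bound by at most $\eps/2$, for every design and every $h\in\cH$.

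Finally, $\E|\psi_n-\psi|\le1/(2\sqrt n)\le\eps$. With \eqref{eq:bayes}, this proves the upper bound.

\textit{Step 3: the lower bound.} Let $z_1,\dots,z_d$ be $(\Delta,\eta)$-aliased, and let $\mu$ be the law of $z_I$ for $I$ uniform on $[d]$. For $e\in\{0,1\}$, select states $v_i\in L_i^e$ independently and uniformly, and let $h$ be a witness of the selection. Denote by $\PP_e$ the resulting law of the $n$ sampled indices and responses. The data are a function of these.

Drawing the responses from the selected states, instead of from $h$, changes $\PP_e$ by at most $n\eta$ in total variation. The sampled indices are distinct except with probability at most $n^2/(2d)$. Given distinct indices, the modified responses are independent with laws $\bar p(L_i^e)$. By \eqref{eq:alias},
\begin{equation}\label{eq:tv}
\TV(\PP_0,\PP_1)\le3n\eta+\frac{n^2}{2d}.
\end{equation}
The prior means of $\psi$ differ by at least $\Delta-2\eta$. We may assume that $\widehat\psi\in[0,1]$, so its two means differ by at most \eqref{eq:tv}. Each of them differs from the corresponding prior mean of $\psi$ by at most the maximal risk. Hence $2R_n\ge\Delta-5n\eta-n^2/(2d)$. Letting $d$ increase to $\al(\Delta,\eta)$ completes the proof.

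\subsection{Proof of Theorem~\ref{thm:test}}

Fix the design and a finitely supported prior under which $\psi_n=0$ or $\psi_n\ge\Delta+2\eps$. Suppose that $\Gamma_W$ is $b$-regular. If $\psi_n\ge\Delta+2\eps$, then $\E_{\Gamma_W}\psi_n\ge\Delta+\eps$, and Algorithm~\ref{alg:1} rejects. If $\psi_n=0$, then the first component of $W$ is zero, so $\psi_n=0$ almost surely under $\Gamma_W$. A rejection would then give, by Lemma~\ref{lem:two}, a null-aliased sequence of length greater than $d$, which is impossible.

By Lemma~\ref{lem:regular}, the Bayes probability of error is therefore at most $\eps$. Step 2 above gives a test whose conditional error probability is at most $3\eps/2$ whenever $\psi_n=0$ or $\psi_n\ge\Delta+2\eps$. If $\psi=0$, then $\psi_n=0$ almost surely. If $\psi\ge\Delta+3\eps$, then $\PP(\psi_n<\Delta+2\eps)\le1/(4n\eps^2)\le\eps/2$. This proves the first assertion.

For the second, apply Step 3 above to a null-aliased sequence of length $d$. Under the first prior, $\psi=0$ exactly. Under the second, the average of the selected targets has mean at least $\Delta$ and variance at most $1/(4d)$, and it is within $\eta\le\eps$ of $\psi$. So $\psi\ge\Delta-2\eps$ except with probability at most $1/(4d\eps^2)$. It follows that
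\[
\beta_n(\Delta-2\eps)\ge1-\TV(\PP_0,\PP_1)-\frac1{4d\eps^2},
\]
and \eqref{eq:tv} gives the claim.

\subsection{Proof of Theorem~\ref{thm:char}}

If $0<\Delta<\Delta^*$, then $\al(\Delta,\eta)=\infty$ for all $\eta$. Letting $\eta\to0$ in Theorem~\ref{thm:est} gives $R_n\ge\Delta/2$. If $\Delta>\Delta^*$, then $\al(\Delta,\eta)$ is finite for all small $\eta$, so $\limsup_nR_n\le\Delta/2+4\eps$ for every $\eps\in(0,1/8]$. This proves 1).

Part 2) follows from Theorem~\ref{thm:test} in the same way. Choose $\Delta$ strictly between $\gamma$ and $\Delta_0^*$, and take $\eps<|\gamma-\Delta|/3$.

For 3), suppose that $R_n\le\Delta/2-\eps$ and $\al(\Delta,j^{-1/2})\ge j$. With $x=n/\sqrt j$, Theorem~\ref{thm:est} gives $3x+x^2\ge\eps$, so $x\ge\eps/4$. This is the lower bound. If $D=D(\Delta)$ is finite, then $\eta=\min\{\eps,(D+1)^{-1/2}\}$ satisfies $\al(\Delta,\eta)\le D$. With this $\eta$ and $d=D$, the right-hand side of \eqref{eq:n} is bounded by a polynomial in $D$, $K$ and $1/\eps$.

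\subsection{Proof of Theorem~\ref{thm:ci}}

By Theorem~\ref{thm:char}, we must show that $\Delta_0^*>0$ if and only if sequences of one of the two kinds are arbitrarily long for some $\gamma$. Identify a distribution on $\{0,1\}^2$ with its parameters $(f,g,c)$. For two such distributions,
\[
\max\big\{|f-f'|,\ |g-g'|,\ |c-c'|/3\big\}\le\TV\le|f-f'|+|g-g'|+2|c-c'| .
\]
By the law of total covariance, $\bar p(L)$ has parameters $(\bar f,\bar g,\bar c+\Cov_L(f,g))$, where the averages and the covariance are taken over the list $L$.

Suppose that sequences of the first kind are arbitrarily long, and fix $\eta>0$. Lemma~\ref{lem:levels} gives arbitrarily long sequences with levels $c_i^-\le-\gamma$ and $c_i^+\ge\gamma$, all of whose patterns $\cC$ realizes within $\eta$. Fix $f\in\cF$ and $g\in\cG$. Let $L_i^0$ contain only $(f(z_i),g(z_i),0)$. Let $L_i^1$ contain $(f(z_i),g(z_i),c_i^\pm)$, with multiplicities such that $|\bar c|\le\eta$. Since $0\in\cC$, the sequence is null-aliased with parameters $(\gamma,2\eta)$. Hence $\Delta_0^*\ge\gamma$.

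Suppose next that sequences of the second kind are arbitrarily long. Two applications of Lemma~\ref{lem:levels} give arbitrarily long such sequences with levels $f_i\pm a_i$ and $g_i\pm a_i'$, where $a_i,a_i'\ge\gamma$, all of whose patterns $\cF$ and $\cG$ realize within $\eta$. Put $\tilde c=\gamma^2c\in\cC$, so that $\gamma^3\le|\tilde c(z_i)|\le a_ia_i'$. Choose a rational $\rho_i\in[-1,1]$ with $|\rho_ia_ia_i'-\tilde c(z_i)|\le\eta$. For $\sigma,\sigma'\in\{\pm1\}$, let
\begin{align*}
L_i^0&\text{ contain }(f_i+\sigma a_i,\ g_i+\sigma'a_i',\ 0)\text{ in proportion }(1+\sigma\sigma'\rho_i)/4,\\
L_i^1&\text{ contain }(f_i+\sigma a_i,\ g_i+\sigma'a_i',\ \tilde c(z_i))\text{ in proportion }1/4 .
\end{align*}
The two averages have the same marginals, and covariances $\rho_ia_ia_i'$ and $\tilde c(z_i)$. The sequence is thus null-aliased with parameters $(\gamma^3,2\eta)$, and $\Delta_0^*\ge\gamma^3$.

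Conversely, let $0<\Delta<\Delta_0^*$ and $\eta=\Delta/100$, and take an arbitrarily long null-aliased sequence. Every listed state is within $\eta$ of a value of some hypothesis, so its $t$ is within $4\eta$ of its $|c|$. Therefore $|c|\le0.04\Delta$ on $L_i^0$, and the average of $|c|$ on $L_i^1$ is at least $0.96\Delta$.

At a given position, it may be that $L_i^1$ contains both a value $c\ge\Delta/4$ and a value $c\le-\Delta/4$. If not, then $|\bar c|\ge0.46\Delta$ on $L_i^1$, and \eqref{eq:alias} gives
\[
|\Cov_{L_i^0}(f,g)-\Cov_{L_i^1}(f,g)|\ge(0.46-0.04-0.03)\Delta>\Delta/3 .
\]
One of the two covariances then exceeds $\Delta/6$ in absolute value, so both $f$ and $g$ have range at least $\Delta/6$ on that list.

Each position thus falls into one of three cases, and one case covers at least a third of the positions. In the first case, these positions form a sequence of the first kind with $\gamma=\Delta/20$. In the other two, both $\cF$ and $\cG$ fat-shatter them at scale $\Delta/12-\eta\ge\Delta/20$. Moreover, selecting a state with $t\ge\Delta$ from every $L_i^1$ gives a witness with $|c(z_i)|\ge\Delta-\eta$ for all $i$. These positions then form a sequence of the second kind.

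\section{Proofs of Propositions \ref{prop:sharp}--\ref{prop:convex} and some key lemmas}\label{app:B}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Identify a response distribution with its success probability. Consider the class consisting of the constant $1/2$ and a set $\mathcal B$ of $\{1/4,3/4\}$-valued functions of VC dimension $d$. A set shattered by $\mathcal B$ is null-aliased, through the lists $\{1/2\}$ and $\{1/4,3/4\}$.

Conversely, take an aliased sequence of length at least two. No hypothesis takes both the value $1/2$ and another value. So in each of the two systems, either all states are within $\eta$ of $1/2$, or all are within $\eta$ of $\{1/4,3/4\}$. Since $\Delta>2\eta$, the system $L^0$ is of the former kind and $L^1$ is of the latter. Then $\bar p(L_i^1)$ is within $2\eta$ of $1/2$. As $3\eta<1/4$, each $L_i^1$ contains states near both $1/4$ and $3/4$, so $\mathcal B$ shatters the sequence. Both dimensions therefore equal $d$.

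For the first class, let $\cZ=[d]$ and $\mathcal B=\{1/4,3/4\}^{[d]}$. Under any $\mu$, a block of $\lceil2\sqrt d\rceil+1$ observations contains a repeated covariate with probability at least $1-e^{-2}$, since the uniform distribution minimizes this probability. The responses of the first repeated pair agree with probability $1/2$ if $\psi=0$, and with probability $5/8$ if $\psi=1/4$. These are the only possible values of $\psi$, so a constant number of blocks identifies it with error probability at most $0.005$.

For the second class, let $\cZ=\{\pm1\}^{2^d}$ and $\mathcal B=\{z\mapsto1/2+z_j/4:j\le2^d\}$, and let $\mu$ be uniform. Coding the response as $o=\pm1$, the likelihood ratio of the $j$th function to the constant is $1+z_jo/2$. The $\chi^2$ divergence of the uniform mixture over $j$ from the constant is thus $2^{-d}\{(5/4)^n-1\}$, which is at most $1$ for $n\le d$. The total variation distance is then at most $1/2$. This gives $\beta_n(1/4)\ge1/2$ and $2R_n\ge(1/4)(1/2)$.

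\subsection{Proof of Proposition~\ref{prop:convex}}

\textit{Part 1).} Write $G(u,v,\alpha)=|\alpha\theta(u)+(1-\alpha)\theta(v)-\theta(\alpha u+(1-\alpha)v)|$. If $\theta$ is not affine between a free pair $u,v$, then $G(u,v,\alpha)>0$ for some rational $\alpha$. Take one list containing $u$ and $v$ in proportions $\alpha$ and $1-\alpha$, and another containing only their mixture. By convexity of the class and uniform continuity of $\theta$, both are shattered on the same arbitrarily long sequences, with arbitrarily small tolerance. So $\Delta^*\ge G(u,v,\alpha)>0$.

Conversely, let $0<\Delta<\Delta^*$. For large $r$, take a $(\Delta,1/r)$-aliased sequence of length $2r$. By uniform continuity and \eqref{eq:alias}, at each position the average of $\theta$ over one of the two lists $L$ differs from $\theta(\bar p(L))$ by at least $\Delta/3$. Keep $r$ positions at which this list belongs to the same system.

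By Carath\'eodory's theorem, the average of $(p,\theta(p))$ over such a list is a convex combination of at most $K+1$ of its members. Merge these members one at a time. The total discrepancy is at most the sum of the values of $G$ at the at most $K$ merges. Hence there are $u_i,v_i$ in the convex hull of the list, and $\alpha_i\in[0,1]$, with $G(u_i,v_i,\alpha_i)\ge\Delta/(3K)$. Averaging witnesses over independent random selections shows that the convex class realizes every pattern in $\prod_i\{u_i,v_i\}$ to within $1/r$.

The triples $(u_i,v_i,\alpha_i)$ lie in the compact set $\{G\ge\Delta/(3K)\}$. This set has a point $(u,v,\alpha)$, every neighborhood of which contains unboundedly many of the $r$ triples as $r$ varies; otherwise a finite subcover would bound $r$. Then $u,v$ is a free pair between which $\theta$ is not affine. Theorem~\ref{thm:char} now gives 1).

\textit{Part 2).} Suppose that a learner has expected excess risk at most $x$ with $n$ observations. Run it on many disjoint blocks, and score each run on a fresh observation. The average loss converges, uniformly over $(\mu,h)$, to a number in $[\psi,\psi+x]$. Subtracting $x/2$ shows that the limit of the minimax estimation error is at most $x/2$. Hence $\Delta^*\le\mathcal E_n$ for all $n$.

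For the reverse inequality, let $\Delta>\Delta^*$. Choose $\eta\le\eps$ with $d=\al(\Delta,\eta)$ finite, and $n$ satisfying \eqref{eq:n}. Fix a design and a prior in Algorithm~\ref{alg:1}. By convexity, $b_i=p_{\bar h}(z_i)$ for all $i$, for some $\bar h\in\cH$. The point mass at $\bar h$ is $b$-regular. Comparing it with $\Gamma_W$, Lemmas~\ref{lem:regular} and~\ref{lem:two} give
\[
\E\Big\{n^{-1}\sum_{i=1}^n\theta(b_i)-\psi_n\Big\}\le\Delta+2\eps .
\]
The left-hand side is the Bayes excess risk, at a uniformly chosen index $i$, of the action that is optimal for $b_i$. This action uses $O_i$ only if $i$ occurs in $\cD$, which has probability at most $n_0/n\le\eps$. Acting arbitrarily in that event gives a rule that never uses $O_i$ and has Bayes excess risk at most $\Delta+3\eps$.

The excess loss is bounded and Lipschitz in the state, so Step 2 of Section~\ref{pf:est} gives the bound $\Delta+4\eps$ for all designs and all $h$. As in the leave-one-out argument of \citet{haussler1994}, insert the test covariate at a uniformly random position among $n-1$ training points. This yields $\mathcal E_{n-1}\le\Delta+4\eps$. Letting $\Delta\downarrow\Delta^*$ and $\eps\downarrow0$ completes the proof.

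\subsection{Lemma~\ref{lem:regular} and its proof}

\begin{lemma}\label{lem:regular}
In Algorithm~\ref{alg:1}, let $h\sim\Pi$ and $n\ge32n_0/\eps^2$. Then $\Gamma_W$ is $b$-regular with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Let $\cD_r=(\pi_j,O_{\pi_j})_{j\le r}$, so that $\cD=\cD_\tau$. Since $N\ge\lceil1/\eta\rceil$, the first component of $W$ takes at most $2N$ values. The variables $m$ and $J=(J_j)$ are independent of $\cD_{n_0}$, so
\[
\sum_{r<n_0}\mathsf I(W;\pi_{r+1},O_{\pi_{r+1}}\mid\cD_r)=\mathsf I(W;\cD_{n_0})\le\mathsf H(W\mid m,J)\le M\Lambda .
\]
Given $\cD_r$, the index $\pi_{r+1}$ is uniform on the $n-r$ unused indices and independent of $(h,W)$. For an unused $i$, the law of $O_i$ given $(\cD_r,W)$ is $\E(p_i\mid\cD_r,W)$. The $r$th summand therefore equals
\[
\E\,\frac1{n-r}\sum_{i\text{ unused}}\KL\big(\E(p_i\mid\cD_r,W)\,\big\|\,\E(p_i\mid\cD_r)\big).
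\]
Average over $r$, apply the inequalities of Pinsker and Markov, and count the used indices separately. This gives
\[
\E\,\frac1n\#\Big\{i:\TV(\E_{\Gamma_W}p_i,b_i)>\frac\eta4\Big\}\le\frac{n_0}n+\frac{8M\Lambda}{\eta^2n_0}\le\frac{\eps^2}{16}.
\]
So the first requirement in \eqref{eq:reg} fails with probability at most $\eps/2$.

For the second requirement we use the pinning argument \citep{montanari2008,raghavendra2012}. Let $W_l$ be $W$ with $m$ replaced by $l$, and put
\[
e_l=\mathsf H(Q_{J_{l+1}}\mid J_{l+1},W_l,\cD)\in[0,\Lambda].
\]
Take $(J_{l+1},\dots,J_{l+k})$ as the random block. The chain rule gives
\[
\E\{\TC(\Gamma_W)\mid m=l\}=\sum_{j=0}^{k-1}(e_l-e_{l+j}).
\]
By telescoping, $\sum_{l<M}(e_l-e_{l+j})\le j\Lambda$. Hence $\E\,\TC(\Gamma_W)\le k^2\Lambda/(2M)$. By Markov's inequality, the second requirement fails with probability at most $32sk\Lambda/(\eps M)\le\eps/2$.
\end{proof}

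\subsection{Lemma~\ref{lem:two} and its proof}

\begin{lemma}\label{lem:two}
Let $\Gamma_0$ and $\Gamma_1$ be finitely supported laws on $\cH$ that are $b$-regular for the same $b$. If $\E_{\Gamma_1}\psi_n-\E_{\Gamma_0}\psi_n\ge\Delta+\eps$, then $\al(\Delta,\eta)>d$. If in addition $\psi_n=0$ almost surely under $\Gamma_0$, then $\al_0(\Delta,\eta)>d$.
\end{lemma}

\begin{proof}
Let $d^*$ denote $\al(\Delta,\eta)$ in the first case and $\al_0(\Delta,\eta)$ in the second. We may assume that it is finite. Call $i\in[n]$ \emph{useful} if
\[
\TV(\E_{\Gamma_0}p_i,\E_{\Gamma_1}p_i)\le\eta/2
\qquad\text{and}\qquad
\E_{\Gamma_1}t_i-\E_{\Gamma_0}t_i\ge\Delta+\eps/2 .
\]
The differences of targets are at most $1$ and average at least $\Delta+\eps$, so the second inequality holds for at least $\eps n/2$ indices. By \eqref{eq:reg}, the first fails for at most $\eps n/4$ indices. Thus at least $\eps n/4$ indices are useful.

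Fix $I\in[n]^k$, and let $U(I)$ be the number of positions $j$ for which $I_j$ is useful. For $e\in\{0,1\}$ and $j\in[k]$, let $L_j^e$ consist of $s$ draws from the law of $h(z_{I_j})$ under $\Gamma_e$. Let $T\subset[k]$ contain each position with probability $1/s$. All these choices are independent. Let $V$ be the number of positions $j\in T$ at which $L_j^0$ and $L_j^1$ satisfy \eqref{eq:alias}. We bound $\PP(V\le d^*)$ from both sides.

\textit{Upper bound.} By the Cauchy--Schwarz inequality and $\int p^2d\nu\le K$,
\[
\E\,\TV\big(\bar p(L_j^e),\E_{\Gamma_e}p_{I_j}\big)^2\le\frac K{4s},\qquad
\E\big(\bar t(L_j^e)-\E_{\Gamma_e}t_{I_j}\big)^2\le\frac1{4s}.
\]
By the choice of $s$, the first deviation exceeds $\eta/4$ with probability at most $1/8$, and the second exceeds $\eps/4$ with probability at most $1/8$. At a useful position, \eqref{eq:alias} therefore holds with probability at least $1/2$. So $V$ is a sum of independent Bernoulli variables with $\E V\ge U(I)/(2s)$, and
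\begin{equation}\label{eq:upper}
\PP(V\le d^*)\le e^{d^*}\E e^{-V}\le\exp\{d^*-\E V/2\}\le\exp\{d^*-U(I)/(4s)\}.
\end{equation}

\textit{Lower bound.} Let $P_e$ be the law of $(Q_{I_1},\dots,Q_{I_k})$ under $\Gamma_e$, and $P_e^\times$ the product of its marginals. A vector $x\in[s]^k$ selects the $x_j$th member of each $L_j^e$. Let $A_e\subset[s]^k$ be the set of $x$ for which the cells of the selected states form a vector in the support of $P_e$. For a fixed $x$, this vector has law $P_e^\times$. Hence
\[
\E\frac{|A_e|}{s^k}=P_e^\times(\operatorname{supp}P_e)\ge\exp\{-\TC(\Gamma_e,I)\},
\]
where the inequality is data processing for the Kullback--Leibler divergence.

Suppose that both $A_0$ and $A_1$ project onto all of $[s]^T$. Then every selection from $(L_j^e)_{j\in T}$ lies in the same cells as the values of some $h$ in the support of $\Gamma_e$. Both systems are thus $\eta$-shattered at $(z_{I_j})_{j\in T}$, and the positions counted by $V$ form an aliased sequence. In the second case of the lemma, the lists and witnesses coming from $\Gamma_0$ have zero targets, so the sequence is null-aliased. In either case, $V\le d^*$.

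Apply Lemma~\ref{lem:proj} conditionally on the lists, and use the independence of $A_0$ and $A_1$. We obtain
\begin{equation}\label{eq:lower}
\PP(V\le d^*)\ge\E\frac{|A_0|}{s^k}\,\E\frac{|A_1|}{s^k}\ge\exp\{-\TC(\Gamma_0,I)-\TC(\Gamma_1,I)\}.
\end{equation}

Together, \eqref{eq:upper} and \eqref{eq:lower} give $d^*\ge U(I)/(4s)-\TC(\Gamma_0,I)-\TC(\Gamma_1,I)$ for every $I$. Averaging over $I\in[n]^k$ and using \eqref{eq:reg} and \eqref{eq:par},
\[
d^*\ge\frac{\eps k}{16s}-\frac{2\eps k}{64s}=\frac{\eps k}{32s}\ge d+1 .\qedhere
\]
\end{proof}

\subsection{Lemma~\ref{lem:proj} and its proof}

Say that $A\subset[s]^k$ is \emph{full on} $T\subset[k]$ if its projection to the coordinates in $T$ is $[s]^T$. For $T=\emptyset$, this means that $A$ is nonempty. The one-set inequality in the proof below is a probabilistic form of the counting bounds of \citet{karpovsky1978} and \citet{pajor1985}.

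\begin{lemma}\label{lem:proj}
Let $T$ contain each element of $[k]$ independently with probability $1/s$. For any $A_0,A_1\subset[s]^k$, the probability that both are full on $T$ is at least $|A_0||A_1|/s^{2k}$.
\end{lemma}

\begin{proof}
Being full on $T$ is a decreasing event in $T$. Decreasing events are positively correlated under a product measure \citep{harris1960}. It is therefore enough to show that a single set $A$ is full on $T$ with probability at least $|A|/s^k$.

We use induction on $k$, the case $k=0$ being trivial. For $a\in[s]$, let $A^a=\{x\in[s]^{k-1}:(x,a)\in A\}$, and let $\iota_a$ be the indicator that $A^a$ is full on $T'=T\setminus\{k\}$. If $k\notin T$, then $A$ is full on $T$ whenever some $\iota_a$ equals $1$. If $k\in T$, then $A$ is full on $T$ whenever all $\iota_a$ equal $1$. Given $T'$, the probability that $A$ is full on $T$ is thus at least
\[
\Big(1-\frac1s\Big)\max_a\iota_a+\frac1s\min_a\iota_a\ \ge\ \frac1s\sum_{a=1}^s\iota_a .
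\]
Taking expectations and using the induction hypothesis gives $s^{-1}\sum_a|A^a|/s^{k-1}=|A|/s^k$.
\end{proof}

\subsection{Lemma~\ref{lem:levels} and its proof}

The last lemma follows from a counting argument of \citet{alon1997}, which we include for completeness.

\begin{lemma}\label{lem:levels}
For all $\gamma,\eta>0$ and $d\ge1$, the following holds for large enough $r$. If a class of $[-1,1]$-valued functions $\gamma$-fat-shatters a sequence of length $r$, then there is a subsequence of length $d$, with two levels at each point, such that the class realizes all $2^d$ patterns of levels within $\eta$. The levels are values attained by the class, and they lie on opposite sides of the threshold at distance at least $\gamma$ from it.
\end{lemma}

\begin{proof}
Fix one function for each of the $2^r$ sign patterns. At each point, divide the values at least $\gamma$ above the threshold into at most $q=\lceil2/\eta\rceil$ intervals of length at most $\eta$. Do the same for the values at least $\gamma$ below it. A \emph{marked set} is a set of positions with one upper and one lower interval at each. A family of functions \emph{realizes} it if every choice of intervals is taken by some member.

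We claim that any family $E$ of at least $(3rq^2)^j$ of the fixed functions realizes at least $2^j$ marked sets. For $j=0$, take the empty marked set. For $j\ge1$, form at least $|E|/3$ disjoint pairs in $E$. The two members of a pair differ in sign at some position. So at least $(3rq^2)^{j-1}$ pairs do so at the same position $i$, with the same two intervals.

Let $E^+$ and $E^-$ collect the upper and lower members of these pairs. By induction, each realizes at least $2^{j-1}$ marked sets, none of which contains $i$. The family $E$ realizes all of these. Whenever $E^+$ and $E^-$ realize the same marked set, $E$ also realizes its extension by $i$. This proves the claim.

Now take $j=\lfloor r/\log_2(3rq^2)\rfloor$. There are at most $(1+rq^2)^d$ marked sets with fewer than $d$ positions, which is less than $2^j$ for large $r$. Hence a marked set with $d$ positions is realized. Choosing an attained value in each of its intervals gives the levels.
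\end{proof}

\end{document}
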